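\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\noindent}
\newcommand{\pf}{\par\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{When can admission control destabilize a queue?\\ Two exact criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turning customers away should protect a queue from overload. When customers balk according to the workload they see, admission control is known to shorten busy periods if service requirements are independent of customer types, and also if it is a time-dependent thinning of Poisson arrivals. We determine how far each hypothesis can be relaxed, for a single server with renewal arrivals, finite means, and a dispatcher who cannot see the future.

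Independence cannot be relaxed at all. For every dependent joint law of type and service requirement, and every rejection probability in $(0,1)$, there are renewal arrivals and a joining rule under which the queue is stable, while random rejection makes the workload grow linearly.

The Poisson hypothesis can be relaxed precisely to convexity of the renewal function. Under convexity, every policy stochastically shortens the busy period, whatever the dependence. Without convexity, some stable queue is destabilized by admission control. Gamma interarrival times are therefore safe if and only if their shape parameter lies in $[1,2]$.

The destabilizing examples use joining rules that are not monotone in the workload. For ordinary impatient customers, linear growth cannot be induced, but convexity remains the exact condition for admission control never to lengthen the mean busy period.
\end{abstract}

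\section{Introduction}

An operator who expects a service system to become congested will often refuse some of the incoming requests. Such a measure might improve performance by less than was hoped. One would hardly expect it to overload a system that was stable without it.

The matter is less clear when customers inspect the workload before joining. A rejection then changes what later customers see, and so changes which of them join. Jacobovic and Stiebel~\cite{JS} showed that this feedback can raise the expected workload at a fixed time. They also proved that if each customer's service requirement is independent of the customer's type, then the controlled workload is stochastically dominated by the uncontrolled one throughout the initial busy period. Their theorem allows any arrival process and any joining rule, and they use it to transfer stability from the uncontrolled queue to the controlled one.

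Their counterexamples do not show that independence is needed for this transfer. Both concern time-dependent thinning of Poisson arrivals, and in that setting Bodas and Jacobovic~\cite{BJ} had proved that the busy period becomes stochastically shorter under arbitrary dependence. There are thus two unrelated guarantees, one about service requirements and one about arrivals, and we are led to ask:
\begin{quote}\centering
\emph{Can rejecting customers overload a stable single-server queue, and exactly which assumptions rule this out?}
\end{quote}

We show that it can, even when the rejections are made by tossing a coin. A customer who joins adds work, and also shifts the workload levels seen by later arrivals. A short job may shift them away from the levels at which long jobs would join. Rejecting it removes this protection.

For a short job to act in this way, two things are needed. Different levels must attract different service distributions, and raising the workload must be able to make some lower levels less likely to be seen. The first requirement is the failure of independence. The second says that the renewal function of the arrivals is not convex. Our main results show that each requirement, on its own, can be completed to an example:
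\begin{quote}\centering
\emph{A law of types and service requirements excludes destabilization if and only if it is a product law. An interarrival law excludes destabilization if and only if its renewal function is convex.}
\end{quote}
In each statement the other primitives, including the joining rule, are arbitrary. Throughout, arrivals are renewal, means are finite, and policies do not anticipate.

\subsection{Contributions}

\begin{itemize}
\item We give an explicit stable queue whose workload grows linearly when any fraction between $5\%$ and $65\%$ of the customers is rejected at random (Theorem~\ref{thm:ex1}).
\item We prove that every dependence between types and service requirements, however weak, allows such behavior under suitable arrivals and a suitable joining rule (Theorem~\ref{thm:service}). Hence no weaker condition on their joint law can replace independence in \cite[Theorem~3]{JS}, even if only its consequence for stability is retained.
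\item We characterize the interarrival laws for which admission control never lengthens busy periods and never destabilizes (Theorem~\ref{thm:arrival}). For busy periods, the condition is necessary already for impatient customers (Theorem~\ref{thm:ex2}).
\item For these laws and arbitrary dependence, we obtain a comparison that extends beyond the initial busy period: at each time, control stochastically increases the cumulative idle time (Theorem~\ref{thm:coupling}).
\end{itemize}

\subsection{Related literature}

The closest works are \cite{JS} and \cite{BJ}. The model below is that of \cite{JS}, specialized to renewal input. In \cite{BJ}, customers are impatient, and additive functionals of the busy period are compared, one at a time, between a Poisson stream and its time-dependent thinnings. When the uncontrolled busy period is finite, Theorem~\ref{thm:coupling} orders all these functionals on one probability space, for adaptive policies and for the largest possible class of renewal arrivals.

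Stability of single-server queues with impatience was studied by Baccelli, Boyer and H\'ebuterne~\cite{BBH}, and stochastic monotonicity of multiserver versions by Bhattacharya and Ephremides~\cite{BE}. Whitt~\cite{Whitt} gave counterexamples to monotonicity in the size of the waiting room. Adan, Hathaway and Kulkarni~\cite{AHK} observed that, with two classes of impatient customers, throughput may fall as the arrival rate rises. Nonmonotone stability conditions are known in multiclass networks; see Dumas~\cite{Dumas}. Our examples have one work-conserving server. Their use of periodic state-dependent rules to reverse a drift is reminiscent of Parrondo's games~\cite{HA}.

The shape of renewal functions is a classical subject; see Brown~\cite{Brown} and Shaked and Zhu~\cite{SZ}. Our general tools are also classical: Foster-type drift criteria~\cite{FK}, value iteration from above as in negative dynamic programming~\cite{Strauch}, and Strassen's coupling theorem in the form given in~\cite{KKO}.

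\subsection{Structure of the paper}

Section~\ref{sec:model} sets up the two systems. Section~\ref{sec:destab} defines destabilization and gives a drift criterion for it. Section~\ref{sec:examples} presents two counterexamples. Section~\ref{sec:main} states the exact conditions and applies them to gamma arrivals. Sections~\ref{sec:proofA} and~\ref{sec:proofB} contain the main proofs, and Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

\subsection{The uncontrolled system}

\paragraph*{Primitives.}
The interarrival times $A_1,A_2,\ldots$ are IID with a law $F$ on $(0,\infty)$ of finite mean $\alpha$. The arrival epochs and the renewal function are
\[
T_n\equiv A_1+\cdots+A_n,\qquad M(t)\equiv\sum_{n\ge1}\Prob(T_n\le t),
\]
with $T_0\equiv0$. Customer $n$ has a type $Y_n$ in a measurable space $\mathcal Y$ and a service requirement $S_n>0$. The pairs $(Y_n,S_n)$ are IID with law $Q$, are independent of the arrivals, and satisfy $\E S_n<\infty$. We write $A,Y,S$ for generic copies.

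\paragraph*{Dynamics.}
A \emph{joining rule} is a measurable map $\Phi:\mathcal Y\times[0,\infty)\to\{0,1\}$. The workload $W^x$ is right-continuous, starts at $x$, decreases at unit rate while positive, and jumps by $S_n\Phi(Y_n,W^x_{T_n-})$ at $T_n$. Customers are called \emph{impatient} when $\mathcal Y=[0,\infty]$ and $\Phi(y,w)=\one\{y\ge w\}$. For $x>0$, the length of the initial busy period is
\[
\tau_x\equiv\inf\{t>0:W^x_{t-}=0\}.
\]
Thus a customer who arrives just as the work runs out belongs to the next busy period. The idle time accumulated by time $t$ is denoted by $R^x_t$.

\subsection{The controlled system}

Let $Z_1,Z_2,\ldots$ be IID uniform variables on $(0,1)$, independent of the primitives. A \emph{policy} admits or rejects customer $n$ as a measurable function of $T_1,\ldots,T_n$, of $Z_1,\ldots,Z_n$, and of the controlled workload before $T_n$. An admitted customer then follows the rule $\Phi$. Quantities in the controlled system carry a hat. \emph{Random admission with probability $p$} is the policy that admits customer $n$ when $Z_n\le p$.

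\begin{remark}\normalfont
Every such policy is allowed in \cite{JS}, so our counterexamples lie within the framework of that paper. The assumptions there are made conditionally on the whole arrival sequence, which also permits a dispatcher who knows future arrival epochs. Theorems~\ref{thm:arrival} and~\ref{thm:coupling} do not cover such a dispatcher.
\end{remark}

\section{Destabilizing admission control}\label{sec:destab}

\subsection{Stability and divergence}

\begin{definition}
A system is \emph{stable} if $\sup_{x>0}\E\tau_x/(1+x)<\infty$. It is \emph{divergent} if $\liminf_{t\to\infty}W^x_t/t>0$ almost surely for every $x>0$. A policy is \emph{destabilizing} if the uncontrolled system is stable and the controlled system is divergent.
\end{definition}

\begin{remark}\label{rem:inherit}\normalfont
If $\hat\tau_x\st\tau_x$ for every $x$ and every policy, then no policy is destabilizing. Indeed, conditionally on the history up to the start of any controlled busy period, the remaining decisions form a policy. If the uncontrolled system is stable, all controlled busy periods are therefore finite, which excludes divergence.
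\end{remark}

\begin{remark}\label{rem:monotone}\normalfont
If $\Phi$ is nonincreasing in $w$, then no policy is destabilizing. Customers with $\Phi(Y,\infty)\equiv\lim_{w\to\infty}\Phi(Y,w)=1$ always join, so comparison with an ordinary GI/G/1 queue shows that stability forces $\E[S\Phi(Y,\infty)]<\alpha$. Hence $\E[S\Phi(Y,c)]<\alpha$ for some finite $c$. Looking back to the last customer who saw at most $c$ gives
\[
\hat W^x_{T_n}\le x+c+\max_{j\le n}S_j+\max_{0\le j\le n}\sum_{i=j+1}^n\bigl(S_i\Phi(Y_i,c)-A_i\bigr)=o(n)\quad\text{a.s.}
\]
\end{remark}

\subsection{A drift criterion}

Suppose that $\Phi$ is defined on $\mathcal Y\times\R$, and that a customer $n$ who sees level $w$ is admitted when $Z_n\le\pi(w)$, for a Borel function $\pi:\R\to[0,1]$. This includes the uncontrolled system, so we omit hats here. The \emph{free process} follows the same rules but keeps decreasing below zero. It agrees with the workload before $\tau_x$.

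Suppose also that the input $(A_n,Y_n,S_n,Z_n)_{n\ge1}$ is cut into consecutive independent blocks $B_0,B_1,\ldots$, each with an integrable sum $\sum(A_n+S_n)$. The block $B_0$ may be empty, while $B_1,B_2,\ldots$ are nonempty and identically distributed. Let $X(w)$ be the final position of the free process started at $w$ and fed with $B_1$, and put
\[
\D h(w)\equiv\E h(X(w))-h(w),\qquad w\in\R .
\]
We say that the workload \emph{can climb} if there are $n_0$ and $c_0>0$ such that
\[
\Prob\Bigl(\max_{n\le n_0}W^x_{T_n}\ge x+c_0\Bigr)\ge c_0\qquad\text{for all }x\ge0 .
\]

\begin{lemma}\label{lem:drift}
Let $h:\R\to\R$ be Borel, with $C\equiv\sup_w|h(w)-w|<\infty$.
\begin{enumerate}
\item[(i)] If $\sup_w\D h(w)<0$, the system is stable.
\item[(ii)] If $\inf_w\D h(w)>0$ and the workload can climb, the system is divergent.
\end{enumerate}
\end{lemma}

\pf Let $X_k$ be the free position at the end of $B_k$, and let $\zeta_k\equiv2C+\sum_{n\in B_k}(A_n+S_n)$. Then $|h(X_k)-h(X_{k-1})|\le\zeta_k$.

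(i) Suppose $\D h\le-2\gamma<0$. Choose $c\ge C$ with $\E(\zeta_1-c)^+\le\gamma$. For $w>0$ we have $h(X(w))\ge-\zeta_1$, so the nonnegative function $\tilde h\equiv(h+c)^+$ satisfies $\D\tilde h\le-\gamma$ on $(0,\infty)$. By optional stopping, $\nu\equiv\min\{k\ge0:X_k\le0\}$ has $\E\nu\le\E\tilde h(X_0)/\gamma=O(1+x)$. Since $\tau_x\le\zeta_0+\cdots+\zeta_\nu$, Wald's identity gives stability.

(ii) Suppose $\D h\ge5\gamma>0$, and choose $c$ with $\E[\zeta_1;\zeta_1>c]\le\gamma$. The variables
\[
\xi_k\equiv\bigl(h(X_k)-h(X_{k-1})\bigr)\one\{\zeta_k\le c\}
\]
are bounded by $c$ and have conditional means at least $4\gamma$. By Azuma's inequality and the strong law, there is $K$, independent of $x$, such that with probability at least $1/2$,
\[
\sum_{j=1}^k\xi_j\ge3\gamma k-K,\qquad
\zeta_0+\zeta_{k+1}+\sum_{j=1}^k\zeta_j\one\{\zeta_j>c\}\le2\gamma k+K
\qquad\text{for all }k\ge0 .
\]
On this event the free process stays above $x-K'+\gamma k$ during $B_k$, for all $k$ and a constant $K'$. Hence the event $\{\liminf_t W^x_t/t>0\}$ has probability at least $1/2$ whenever $x>K'$. Because the workload can climb, the Markov chain $(W^x_{T_n})$ exceeds $K'$ infinitely often from every starting point. L\'evy's zero--one law now shows that the event has probability one. \qed

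\section{Counterexamples}\label{sec:examples}

\subsection{Counterexample 1: overload by random rejection}

In the first example, a short job changes the parity of the workload so that the next customer cannot bring a long job.

\begin{theorem}[Counterexample 1]\label{thm:ex1}
Let $A\equiv3$. With probability $0.9$, a customer requires $1$ unit of service and joins if and only if $\lfloor w\rfloor$ is odd, where $w$ is the observed workload. With probability $0.1$, a customer requires $200$ units and joins if and only if $\lfloor w\rfloor$ is even. Then random admission is destabilizing for every $p\in[0.35,0.95]$.
\end{theorem}

\pf Use blocks of one customer and $h(w)=w+c\one\{\lfloor w\rfloor\text{ is odd}\}$. Each interarrival time reverses the parity of the free process, so
\[
\D h(w)=
\begin{cases}
20p-3-c,&\lfloor w\rfloor\text{ odd},\\
0.9p-3+c(1-0.9p),&\lfloor w\rfloor\text{ even}.
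\end{cases}
\]
For $p=1$ and $c=18$ these values are $-1$ and $-0.3$. Both can be made positive by a choice of $c$ whenever $(20p-4)(1-0.9p)>2$. The left side is concave, and equals $2.055$ at $p=0.35$ and $2.175$ at $p=0.95$.

Finally, if the first customer sees an odd level and does not join, the second sees an even level. So, from any initial workload, one of the first two customers brings a long job with probability at least $p/100$. The workload can therefore climb, and Lemma~\ref{lem:drift} applies. \qed

\subsection{Counterexample 2: longer busy periods with impatient customers}

For general arrivals, the role of parity is played by the following property. For $b>0$, let
\[
N(w)\equiv\E\,\#\{n\ge1:w-T_n\in(0,b]\}.
\]
This is the mean number of customers who see a level in $(0,b]$ when the workload starts at $w$ and nobody joins.

\begin{lemma}\label{lem:window}
If $M$ is not convex, there are $b,\Delta>0$ and a nonempty interval $I=(w_1,w_0]\subset(b,\infty)$ such that $N(w+b)\le N(w)-\Delta$ for all $w\in I$.
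\end{lemma}

\pf Put $M_-(t)\equiv M(t-)$. For $w>b$,
\[
N(w+b)-N(w)=M_-(w+b)-2M_-(w)+M_-(w-b).
\]
If this were nonnegative for all $w>b>0$, the monotone function $M_-$ would be midpoint convex, hence convex and continuous, on $(0,\infty)$. As $M$ is right-continuous, it would be convex on $[0,\infty)$. So the expression is negative at some $w_0>b>0$, and its left-continuity in $w$ provides $I$ and $\Delta$. \qed

Whenever this lemma is used, we put $C_*\equiv1+M(w_0)$. By the renewal property, any interval of length at most $w_0$ contains on average at most $C_*$ of the points $T_0,T_1,\ldots$.

\begin{theorem}[Counterexample 2]\label{thm:ex2}
If $M$ is not convex, there are a system with three types of impatient customers, an initial workload $x$, and a policy that rejects at most one customer, such that $\E\tau_x<\E\hat\tau_x<\infty$.
\end{theorem}

\pf With $b,\Delta,I$ as in Lemma~\ref{lem:window}, let
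\[
(Y,S)=
\begin{cases}
(b,\sigma)&\text{with probability }\theta\quad\text{(long jobs)},\\
(w_0,b)&\text{with probability }\theta\quad\text{(short jobs)},\\
(0,b)&\text{with probability }1-2\theta .
\end{cases}
\]
The third type never joins before $\tau_w$.

\step{Step 1: Counting long jobs.}
Start the uncontrolled system at $w$. Let $\nu$ be the number of customers who join before $\tau_w$, and $\nu'$ the number of long jobs among them. From time zero, or from any joining epoch, the probability of a further join before $\tau_w$ is at most $2\theta C_*$. Thus $\Prob(\nu\ge j)\le(2\theta C_*)^j$.

The mean number of pairs $i<j$ with $w-T_i,w-T_j\in(0,w_0]$ is at most $C_*^2$. So the probability that there is a first joiner and that this customer brings a long job lies between $\theta N(w)-2\theta^2C_*^2$ and $\theta N(w)$. It follows that
\[
\E\nu'=\theta N(w)+O(\theta^2),\qquad\text{uniformly in $w$ and $\sigma$}.
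\]

\step{Step 2: Choice of parameters.}
Let $t(w)\equiv\E\tau_w=w+\sigma\E\nu'+b\E(\nu-\nu')$. For a sufficiently small $\theta$, not depending on $\sigma$, we have $\E\nu\le1$ and
\[
t(w)-t(w+b)\ge\sigma\theta\Delta/2-2b,\qquad w\in I.
\]
Fix such a $\theta$, and then take $\sigma$ so large that the right side is positive.

\step{Step 3: The policy.}
Choose $x$ with $\Prob(x-A\in I)>0$. Reject the first customer if $x-T_1\in I$, and admit everyone else. Only short jobs join at levels in $I$, so
\[
\E\hat\tau_x-\E\tau_x=\theta\,\E\bigl[t(x-A)-t(x-A+b);\,x-A\in I\bigr]\in(0,\infty).
\]
\qed

\section{Exact conditions for safe admission control}\label{sec:main}

\subsection{The arrival process}

\begin{theorem}\label{thm:arrival}
For an interarrival law $F$ with finite mean, the following are equivalent.
\begin{enumerate}
\item[(a)] The renewal function $M$ is convex on $[0,\infty)$.
\item[(b)] For all $Q$, $\Phi$, $x$ and all policies, $\hat\tau_x\st\tau_x$.
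\item[(c)] With impatient customers, $\E\hat\tau_x\le\E\tau_x$ for all $Q$, $x$ and all policies.
\item[(d)] There is no destabilizing policy, whatever $Q$ and $\Phi$ are.
\end{enumerate}
If (a) fails, then (d) fails already with bounded service requirements and a policy that depends only on the current workload.
\end{theorem}

Convexity yields more than (b). For $y>0$, let $\tau_x(y)$ be the first time at which $R^x$ reaches $y$, and put $\tau_x(0)\equiv\tau_x$. The \emph{record} $\Gamma_x(y)$ is the chronological list of the pairs $(W^x_{T_n-},S_n)$ of the customers who join before $\tau_x(y)$.

\begin{theorem}\label{thm:coupling}
Suppose that $M$ is convex. For all $Q$, $\Phi$, $x>0$, $y\ge0$ and every policy, the two systems can be coupled so that, on $\{\tau_x(y)<\infty\}$, we have $\hat\tau_x(y)<\infty$ and $\hat\Gamma_x(y)$ is a subsequence of $\Gamma_x(y)$. Consequently,
\[
\hat\tau_x\st\tau_x\qquad\text{and}\qquad R^x_t\st\hat R^x_t\quad\text{for every }t\ge0 .
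\]
\end{theorem}

\begin{remark}\normalfont
If $\tau_x<\infty$ and $\Gamma_x(0)=((w_i,s_i))_i$, counting level crossings gives
\[
\int_0^{\tau_x}\varphi(W^x_t)\,dt=\int_0^x\varphi(v)\,dv+\sum_i\int_{w_i}^{w_i+s_i}\varphi(v)\,dv
\]
for every Borel $\varphi\ge0$. These integrals and the sums $\sum_i\varphi(w_i)$ are the functionals studied in \cite{BJ}, and the coupling orders all of them simultaneously. It need not order the workloads at equal times. The counterexamples of \cite{JS} show that this is impossible in general, even for Poisson arrivals.
\end{remark}

\subsection{Types and service requirements}

\begin{theorem}\label{thm:service}
Fix a law $Q$ with $\E S<\infty$.
\begin{enumerate}
\item[(i)] If $Y$ and $S$ are independent, there is no destabilizing policy, whatever $F$ and $\Phi$ are.
\item[(ii)] Otherwise, for every $\varepsilon\in(0,1/2)$ there are a law $F$ with bounded support and a joining rule $\Phi$ such that random admission is destabilizing for every $p\in[\varepsilon,1-\varepsilon]$.
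\end{enumerate}
\end{theorem}

Part (i) follows from \cite[Theorem~3]{JS}; the new statement is (ii). It applies, for instance, to two types with exponential service requirements of means $1$ and $1.001$. It also applies when all types have the same mean service requirement.

\subsection{Application to gamma arrivals}

\begin{corollary}
For gamma interarrival times with shape parameter $k>0$, the conditions of Theorem~\ref{thm:arrival} hold if and only if $1\le k\le2$. In particular, they hold for Erlang arrivals with two phases and fail with three or more.
\end{corollary}

\pf We may take the scale to be one. By Bernstein's theorem, $M$ has a nondecreasing density if and only if
\[
\Lambda(z)\equiv z\int_0^\infty e^{-zt}M(dt)=\frac{z}{(1+z)^k-1}=\Bigl(k\int_0^1(1+tz)^{k-1}dt\Bigr)^{-1}
\]
is completely monotone on $(0,\infty)$. For $1\le k\le2$, it is the reciprocal of a positive function with a completely monotone derivative, and hence is completely monotone \cite[Section~XIII.4]{Feller}. For $k<1$, it is strictly increasing.

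Let $k>2$, and suppose that $\Lambda$ is the Laplace transform of a positive measure. Such a transform is singular at its abscissa of convergence \cite[Chapter~II, Theorem~5b]{Widder}, whereas $\Lambda$ is analytic on $(-1,\infty)$. The representation therefore holds on that interval, so $\Lambda''$ is nonnegative and nonincreasing there. Writing $\Lambda=(1-v)/(1-v^k)$ with $v=1+z$ shows that $\Lambda''\to0$ as $z\downarrow-1$. Thus $\Lambda$ is affine, which is false. \qed

A law with decreasing failure rate has a concave renewal function~\cite{Brown}. Among such laws, therefore, only the exponential one satisfies Theorem~\ref{thm:arrival}(a). Both burstier and more regular arrivals than Poisson can thus permit destabilization.

\section{Proofs of Theorems~\ref{thm:arrival} and~\ref{thm:coupling}}\label{sec:proofA}

In Theorem~\ref{thm:arrival}, (b) clearly implies (c), and it implies (d) by Remark~\ref{rem:inherit}. Theorem~\ref{thm:ex2} shows that (c) implies (a). It remains to prove Theorem~\ref{thm:coupling}, which gives (a)$\Rightarrow$(b), and to construct a destabilizing policy when (a) fails.

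\subsection{Comparison under convexity}

We bound the value of all policies by a dynamic program, and then use convexity to show that admitting everyone attains the bound.

\step{Step 1: Reduction to test functions.}
Replace the record by a symbol $\infty$ when $\tau_x(y)=\infty$. Order finite lists by the subsequence relation, and let $\infty$ be an isolated largest element. This is a closed partial order on a Polish space. On such a space, an ordered coupling exists if the expectations of all bounded nondecreasing Borel functions are ordered \cite[Theorem~1]{KKO}. A coupling of the records extends to the two systems by sampling each conditionally on its record. So it suffices to prove
\begin{equation}\label{eq:goal}
\E f(\hat\Gamma_x(y))\le\E f(\Gamma_x(y))
\end{equation}
for every nondecreasing Borel $f$ with $0\le f\le f(\infty)=1$.

\step{Step 2: The dynamic program.}
At time zero and just after each arrival, describe a system by $(\ell,z,r)$. Here $\ell$ is the record so far, $r$ is $y$ minus the idle time so far, and $z$ is the workload plus $r$. The initial state is $(\emptyset,x+y,y)$.

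If the next interarrival time satisfies $A\ge z$, the final record is $\ell$. Otherwise put $v=z-A$. The arriving customer sees the workload $(v-r)^+$, and the remaining idle allowance is $r\wedge v$.

Let $\mu_w(ds)\equiv\Prob(\Phi(Y,w)=1,S\in ds)$, and let $\oplus$ denote appending to a list. For a Borel function $u(\ell,z,r)\in[0,1]$, defined for finite $\ell$ and all $z>0$, $r\ge0$, set
\begin{align*}
\nabla u(\ell,v,r;s)&\equiv u\bigl(\ell\oplus((v-r)^+,s),\,v+s,\,r\wedge v\bigr)-u(\ell,v,r),\\
g_u(\ell,v,r)&\equiv\int[\nabla u(\ell,v,r;s)]^+\,\mu_{(v-r)^+}(ds),\\
\mathcal Tu(\ell,z,r)&\equiv f(\ell)\Prob(A\ge z)+\E\bigl[(u+g_u)(\ell,z-A,r);\,A<z\bigr].
\end{align*}
Since each $\mu_w$ has mass at most one, $u+g_u$ is an average of maxima of values of $u$. Thus $\mathcal T$ is monotone and preserves the range $[0,1]$. It also preserves the two properties
\begin{equation}\label{eq:props}
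u\text{ is nondecreasing in }\ell,\qquad u(\ell,z,r)=u(\ell,z,r\wedge z).
\end{equation}
Hence $u_n\equiv\mathcal T^n1$ decreases to a function $u$ satisfying \eqref{eq:props}, and $u=\mathcal Tu$ by bounded convergence.

Fix a policy and $n$. Evaluate $u_{n-j}$ at the state after arrival $j$, $0\le j\le n$, replacing it by $f$ of the final record once $T_j\ge\hat\tau_x(y)$. By the definition of $\mathcal T$ this is a supermartingale, and its last term is at least $f(\hat\Gamma_x(y))$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:upper}
\E f(\hat\Gamma_x(y))\le u(\emptyset,x+y,y).
\end{equation}

\step{Step 3: The use of convexity.}
For fixed $\ell$ and $r$, the identity $u=\mathcal Tu$ is a renewal equation for $u-f(\ell)$. After $n$ iterations its remainder is at most $\Prob(T_n<z)$ in absolute value, which tends to zero. Since $M$ is convex, it has a nonnegative nondecreasing density $m$, and we obtain
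\[
u(\ell,z,r)=f(\ell)+\int_0^z g_u(\ell,v,r)\,m(z-v)\,dv .
\]
As $g_u\ge0$, the right side is nondecreasing in $z$. Together with \eqref{eq:props}, this yields
\[
\nabla u(\ell,v,r;s)\ge u(\ell,v+s,r\wedge v)-u(\ell,v,r\wedge v)\ge0 .
\]

\step{Step 4: Conclusion.}
By Step 3, the positive part in the definition of $g_u$ can be dropped. So $u$, evaluated along the uncontrolled system with the same convention as before, is a martingale. Therefore
\[
u(\emptyset,x+y,y)\le\E[f(\Gamma_x(y));\tau_x(y)\le T_n]+\Prob(\tau_x(y)>T_n)\longrightarrow\E f(\Gamma_x(y)).
\]
With \eqref{eq:upper}, this proves \eqref{eq:goal}.

A finite $\tau_x(y)$ equals $x+y$ plus the total service in the record. Hence $\hat\tau_x(y)\st\tau_x(y)$ for every $y\ge0$. The identity $\{R^x_t\ge y\}=\{\tau_x(y)\le t\}$, valid for $y>0$, completes the proof of Theorem~\ref{thm:coupling}. \qed

\subsection{Destabilization without convexity}

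Assume that $M$ is not convex, and take $b,\Delta$ and $I=(w_1,w_0]$ from Lemma~\ref{lem:window}. We first build a test function, and then choose the customers to fit it. Write $P\varphi(w)\equiv\E\varphi(w-A)$.

\step{Step 1: A bounded potential.}
Choose $B$ with $B\Delta\ge2\alpha C_*+b+5\alpha$, and set
\[
\psi\equiv B\one_{(0,b]}-2\alpha\one_I,\qquad V\equiv\sum_{n\ge0}P^n\psi .
\]
The function $V$ is bounded, vanishes on $(-\infty,0]$, and satisfies $V-PV=\psi$. Also $BN-2\alpha C_*\le PV\le BN$, so
\begin{equation}\label{eq:drop}
PV(w+b)-PV(w)\le-b-5\alpha,\qquad w\in I.
\end{equation}

\step{Step 2: A periodic version.}
Let $L>w_0+b$ be large. Let $\chi(w)$ equal $1$ for $w\le0$ and $(1-w/L)^+$ for $w>0$. Define
\[
\phi(w)\equiv\sum_{j\in\mathbb Z}(\chi V)(w-jL),\qquad
\psi^*(w)\equiv\sum_{j\in\mathbb Z}\psi(w-jL),\qquad I^*\equiv I+L\mathbb Z .
\]
Each sum has at most one nonzero term, so $|\phi|\le\|V\|_\infty$. We have
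\[
(\chi V)(w)-P(\chi V)(w)=\chi(w)\psi(w)-\E\bigl[V(w-A)\bigl(\chi(w-A)-\chi(w)\bigr)\bigr].
\]
The nonnegative numbers $\chi(w-jL-A)-\chi(w-jL)$, $j\in\mathbb Z$, sum to $A/L$, and $|\chi\psi-\psi|\le|\psi|w_0/L$. Summing over translates gives $\phi-P\phi=\psi^*+O(1/L)$, uniformly on $\R$. Now put
\[
h(w)\equiv w-\alpha+P\phi(w),\qquad g\equiv\alpha+\phi-P\phi .
\]
Then $h(w)-w$ is $L$-periodic and bounded uniformly in $L$, and
\begin{equation}\label{eq:harm}
h=P(h+g),\qquad g=\alpha+\psi^*+O(1/L).
\end{equation}
On $(0,w_0+b]$ we have $P\phi=V-\psi+O(1/L)=PV+O(1/L)$. By \eqref{eq:drop} and \eqref{eq:harm}, for all large $L$,
\begin{align}
&\alpha/2\le g(w)\le B+2\alpha, &&w\notin I^*,\label{eq:off}\\
&-3\alpha/2\le g(w)\le-\alpha/2,\qquad h(w+b)-h(w)\le-4\alpha, &&w\in I^*.\label{eq:on}
\end{align}

\step{Step 3: The customers and the policy.}
Let $U$ be uniform on $(L,2L)$, and let $D(w)\equiv\E h(w+U)-h(w)=3L/2+O(1)$. By \eqref{eq:off}, for each large $L$ there is $c_1>0$ such that $c_1\le g/D\le1/2$ outside $I^*$. Take $Y$ uniform on $(0,1)$.
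\begin{itemize}
\item If $Y>1/2$, the customer requires $b$, and joins if and only if $w\in I^*$.
\item If $Y\le1/2$, the customer requires an independent copy of $U$, and joins if and only if $w\notin I^*$ and $Y\le g(w)/D(w)$.
\end{itemize}
The dispatcher rejects exactly those customers who see a level in $I^*$.

\step{Step 4: The two drifts.}
Let $G(v)$ be the mean jump of $h$ caused by an arrival at level $v$. By \eqref{eq:harm}, the drift of $h$ over one arrival, starting from $w$, is $\E(G-g)(w-A)$. Outside $I^*$ we have $G=g$ in both systems. On $I^*$, \eqref{eq:on} gives
\[
G-g\le-\alpha/2\quad\text{without control},\qquad G-g=-g\ge\alpha/2\quad\text{with control}.
\]
Use blocks of two customers. If the first does not see $I^*$, then with probability at least $c_1$ that customer joins. In that case the level seen by the second is uniform modulo $L$. So, in both free processes and from every starting point, one of the two sees $I^*$ with probability at least $c_2\equiv c_1|I|/L$. Hence $\D h\le-\alpha c_2/2$ without control, and $\D h\ge\alpha c_2/2$ with control.

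\step{Step 5: Climbing.}
Choose $a_0>0$ with $\Prob(a_0\le A\le2a_0)>0$, and $n_0$ with $(n_0-1)a_0\ge w_0$. We may assume that $L\ge2n_0a_0+w_0+1$. If the first $n_0$ interarrival times lie in $[a_0,2a_0]$, then $T_{n_0}-T_1\in[w_0,L-w_0]$, and no such number is a difference of two points of $I^*$. Since also $0\notin I^*$, some level $(x-T_n)^+$, $1\le n\le n_0$, lies outside $I^*$. The first customer to see such a level joins with probability at least $c_1$, raising the controlled workload to at least $x+1$. Lemma~\ref{lem:drift} now completes the proof of Theorem~\ref{thm:arrival}. \qed

\section{Proof of Theorem~\ref{thm:service}}\label{sec:proofB}

For (i), we recall the idea of the coupling in \cite{JS}. Give the two systems the same arrivals and types. By independence, service requirements may be drawn in order of joining from one common IID sequence. Until one system empties, equal numbers of joiners mean equal workloads, and then a customer who joins the controlled system also joins the uncontrolled one. The controlled count thus never overtakes the uncontrolled count. Hence $\hat\tau_x\le\tau_x$, and Remark~\ref{rem:inherit} applies.

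For (ii), we arrange for opportunities to join to occur in short bursts. A burst almost always produces exactly one joiner. Random rejection then hardly affects how often customers join, but it does affect their types.

\subsection{Construction}

\step{Step 1: A function that detects the dependence.}
Since $Y$ and $S$ are dependent, there is a measurable partition $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$, with probabilities $q_1,q_2>0$, for which the conditional service laws $G_1,G_2$ differ. Their characteristic functions differ at some $\xi>0$. Put
\[
h(w)\equiv w+\frac{\sin\xi w}{2\xi},\qquad K_i(w)\equiv\int\bigl(h(w+s)-h(w)\bigr)G_i(ds).
\]
As $1/2\le h'\le3/2$, the smooth periodic functions $K_i$ are strictly positive. The difference $d\equiv K_1-K_2$ is a constant plus a nonzero sinusoid, so it has finitely many zeros in each period.

Call $\mathcal Y_1$ \emph{favored at $w$} if $d(w)\ge0$, and call $\mathcal Y_2$ favored otherwise. Let $q(w)\in\{q_1,q_2\}$ be the probability of the favored class, and set
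\[
K\equiv q_1K_1+q_2K_2,\qquad e\equiv\max(K_1,K_2)-K=\max(q_2d,-q_1d).
\]
The function $e$ is nonnegative and vanishes exactly where $d$ does.

\step{Step 2: The rate of bursts.}
Consider independent trials whose success probabilities alternate between $p$ and $pq$, with the kind of the first trial chosen by a fair coin. The first success occurs at a trial of probability $pq$ with probability
\begin{equation}\label{eq:beta}
\beta(p,q)\equiv\frac{1+(1-p)}{2}\cdot\frac{pq}{1-(1-p)(1-pq)}=\frac{q(2-p)}{2(1+q-pq)} .
\end{equation}
For $0<q<1$ this is strictly decreasing in $p$, since its derivative is $-q(1-q)/[2(1+q-pq)^2]$. Define
\[
\Lambda_p(w)\equiv K(w)+\beta(p,q(w))e(w),\qquad \kappa\equiv h'/\Lambda_{1-\varepsilon/2},\qquad\bar\kappa\equiv\max\kappa .
\]
The function $\kappa$ is positive and periodic. It is Lipschitz because $q(\cdot)$ changes value only at zeros of $e$. For some $c>0$,
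\begin{equation}\label{eq:signs}
\kappa\Lambda_1-h'\le-ce,\qquad \kappa\Lambda_p-h'\ge ce\quad\text{for all }p\in[\varepsilon,1-\varepsilon].
\end{equation}

To handle the zeros of $e$, take a smooth function $k$ of period $2\pi/\xi$ with $k'=-1$ at these zeros and $\bar\kappa\|k\|_\infty\le1/4$. By compactness there are $\eta,\gamma>0$ such that
\begin{equation}\label{eq:strict}
ce+\eta\bigl(-k'-\tfrac12\bigr)\ge3\gamma\qquad\text{on }\R .
\end{equation}

\step{Step 3: A spacing that avoids the service times.}
Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. For each $s>0$, the proportion of $t\in[n,2n]$ with $\langle st\rangle\le n^{-1/2}$ tends to zero. By Fubini's theorem and bounded convergence, there are $t_n\in[n,2n]$ with $\Prob(\langle St_n\rangle\le n^{-1/2})\to0$. From now on, $a$ tends to zero along the sequence $1/t_n$, so that
\begin{equation}\label{eq:spacing}
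\Prob\bigl(\langle S/a\rangle\le\sqrt a\bigr)\to0 .
\end{equation}

\step{Step 4: Arrivals and joining rule.}
Put $\lambda\equiv1-\varepsilon\min(q_1,q_2)$, and fix $r\in(0,1)$ so small that
\begin{equation}\label{eq:r}
\bar\kappa\bigl(\|K\|_\infty+\|e\|_\infty\bigr)\frac{r}{1-\lambda}\le\gamma .
\end{equation}
An interarrival time equals $a$ with probability $1-r$. With probability $r$ it is \emph{irregular}, that is, uniform on $(0,2a)$.

Let $\delta\equiv a/r$. Call a level $w\in\R$ \emph{open} if the fractional part of $w/a$ is less than $\delta\kappa(w)$, and call it even or odd according to the parity of $\lfloor w/a\rfloor$. At an open even level, every type joins. At an open odd level, only the favored class joins. At all other levels, nobody joins.

\subsection{Verification}

Start a new block at each irregular interarrival time, with $B_0$ consisting of the customers before the first one. The block $B_1$ has $\nu$ customers, where $\nu$ is geometric with mean $1/r$. Its first interarrival time $U$ is uniform on $(0,2a)$ and independent of $\nu$. Its duration $T=U+(\nu-1)a$ has mean $\delta$ and is at most $(\nu+1)a$.

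Start the free process at $w$, under random admission with probability $p\in[\varepsilon,1]$. Until somebody joins, customer $j$ sees $w_j\equiv w-U-(j-1)a$. All the numbers $w_j/a$ have the same fractional part $\vartheta$, which is uniform on $[0,1)$. The parities alternate, and the first parity is uniform and independent of $\vartheta$. Nobody joins outside the event $E\equiv\{\vartheta<\delta\bar\kappa\}$, whose probability is $\delta\bar\kappa$ for small $a$. All estimates below are for $a\to0$ with $r$ fixed, and are uniform in $w$ and $p$.

\step{Step 1: Between arrivals.}
Outside $E$, the change in $h$ is $-h'(w)T+O(T^2)$. On $E$, its total change between arrivals differs from $-h'(w)T$ by at most $(\nu+1)a$. As $E$ is independent of $\nu$, the mean contribution is $-\delta h'(w)+o(\delta)$.

\step{Step 2: Joiners after the first.}
Suppose that customer $i$ is the first to join. Until the next join, the fractional part is that of $\vartheta+S_i/a$. A second join in the block thus requires $\langle S_i/a\rangle\le\delta\bar\kappa$, and $\delta\bar\kappa\le\sqrt a$ for small $a$. The jumps of $h$ caused by later joiners are nonnegative, and their sum is at most
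\[
\frac32\,\one_E\sum_{i<j\le\nu}\one\{\langle S_i/a\rangle\le\sqrt a\}\,S_j .
\]
By independence and \eqref{eq:spacing}, this has mean $o(\delta)$.

\step{Step 3: The first joiner.}
Given $U$ and $\nu$, the mean jump of $h$ caused by the first joiner is at most $\max_i\|K_i\|_\infty$. Since $\kappa$ is Lipschitz, outside an event of probability $O(\delta a)$ all of $w_1,\ldots,w_\nu$ are open when $\vartheta<\delta\kappa(w)$, and none is open otherwise. At a cost of $o(\delta)$, we may compute as though this always held.

Condition on $U$ and $\nu$, with $\vartheta<\delta\kappa(w)$. At an even level $w_j$, a customer joins with probability $p$, and the mean jump given a join is $K(w_j)$. At an odd level these quantities are $pq(w_j)$ and $K(w_j)+e(w_j)$. Let $\Pi$ be the probability that somebody joins, and $\Pi'$ the probability that the first join occurs at an odd level. The conditional mean jump is
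\[
\Pi K(w)+\Pi'e(w)+O(\nu a),\qquad\text{where }0\le1-\Pi\le\lambda^\nu .
\]
Replace $\Pi'$ by its value for an infinite alternating sequence of trials with probabilities $p$ and $pq(w)$ and the same initial parity. If $q(w_j)=q(w)$ for all $j\le\nu$, this changes $\Pi'$ by at most $\lambda^\nu$. Otherwise $d$ has a zero within $(\nu+1)a$ of $w$, so $e(w)=O(\nu a)$ and the change is absorbed in the error term.

Average over the initial parity, using \eqref{eq:beta}, and over $\nu$, using $\E\lambda^\nu\le r/(1-\lambda)$. By \eqref{eq:r}, the mean contribution of the first joiner is within $\delta\gamma+o(\delta)$ of $\delta\kappa(w)\Lambda_p(w)$.

\step{Step 4: The two drifts.}
Steps 1--3 give
\[
\bigl|\delta^{-1}\D h-(\kappa\Lambda_p-h')\bigr|\le\gamma+o(1).
\]
The function $k$ changes by $-k'(w)T+O(T^2)$ outside $E$, and by at most $2\|k\|_\infty$ in absolute value on $E$. Therefore
\[
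\bigl|\delta^{-1}\D k+k'\bigr|\le2\bar\kappa\|k\|_\infty+o(1)\le\tfrac12+o(1).
\]
Combining these estimates with \eqref{eq:signs} and \eqref{eq:strict}, we find that for all sufficiently small $a$ in the chosen sequence,
\[
\D(h-\eta k)\le-\gamma\delta\quad\text{for }p=1,\qquad
\D(h+\eta k)\ge\gamma\delta\quad\text{for all }p\in[\varepsilon,1-\varepsilon].
\]

\step{Step 5: Climbing.}
Fix such an $a$ with $\Prob(S>3a)>0$. The level zero is open and even. So, from any $x\ge0$, the first customer sees an open even level with probability at least $r\delta\min\kappa/2$. Independently, that customer is admitted and has $S>3a$ with probability at least $\varepsilon\Prob(S>3a)$. The workload then exceeds $x+a$. Both parts of Lemma~\ref{lem:drift} apply, and (ii) follows. \qed

\section{Conclusion}\label{sec:conclusion}

With workload-dependent balking, admission control can turn a stable single-server queue into one whose workload grows linearly. If the joining rule is unrestricted, independence is the only assumption on the law of types and service requirements that excludes this by itself. Among renewal arrival processes, the corresponding assumption is convexity of the renewal function. Convexity also decides whether control can lengthen the mean busy period of impatient customers.

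Each of our criteria fixes one of the laws $F$ and $Q$ and lets the other vary. We have not characterized the safe pairs $(F,Q)$. Nor do we know whether every nonconvex renewal function permits destabilization by purely random rejection, since the policy constructed for Theorem~\ref{thm:arrival} observes the workload.

\end{document}
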